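# Integer eigenvalues and an equality between two Bayes estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** General ridge estimators are posterior means under normal priors. This paper asks when the posterior mean under an arbitrary prior is unchanged if the dispersion matrix of the error term is ignored. For normal priors, it is known that the dispersion matrix must have Rao's structure and that the prior must be flat along each eigenspace in the regression space whose eigenvalue differs from one. We show that this rule remains valid for all proper priors, and for all priors if the residual sums of squares also agree. In general it fails, for an arithmetic reason. When the eigenvalues are simple, a prior violating the rule exists if and only if one of them is an integer greater than one or the reciprocal of such an integer. Every such prior is periodic along the corresponding eigenvector.

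MSC-2020. Primary: 62J05. Secondary: 62C10, 62J07, 45G10.

Key words and phrases: General linear model; General ridge estimator; Heat equation; Periodic prior; Total positivity

## 1 Introduction

This paper studies which priors make a Bayes estimator of regression coefficients insensitive to the dispersion matrix of the errors. The model is

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2\Omega),$$

where $X$ is $n\times k$ of rank $k<n$ and $\Omega$ is positive definite. We fix an $n\times(n-k)$ matrix $Z$ of full rank with $X^\top Z=0$, and write $\mathcal R(\cdot)$ for the range of a matrix. The general ridge estimators of Rao (1976) are

$$\hat\beta(\Psi,K)=(X^\top\Psi^{-1}X+K)^{-1}X^\top\Psi^{-1}y,$$

with $\Psi$ positive definite and $K$ positive semidefinite. Rao (1967) showed that $\hat\beta(\Omega,0)=\hat\beta(I,0)$ for all $y$ exactly when

$$\Omega=X\Gamma X^\top+Z\Delta Z^\top \tag{1.1}$$

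for some positive definite $\Gamma$ and $\Delta$, or equivalently when $X^\top\Omega^{-1}Z=0$; see also Kruskal (1968). Tsukuda and Kurata (2020, Corollary 2) proved that $\hat\beta(\Omega,K)=\hat\beta(I,K)$ for all $y$ exactly when (1.1) holds and

$$X^\top X\Gamma K=K. \tag{1.2}$$

Mukasa and Tsukuda (2025) expressed this condition through column spaces, and Mukasa (2026) through a commutation relation. All of these results concern linear estimators.

Condition (1.2) has a Bayesian reading which makes sense for nonlinear estimators. We place the prior on $\beta/\sigma$, so that we may take $\sigma=1$, and define

$$\hat\beta(\Psi,\Pi)=\frac{\int\beta\exp\{-(y-X\beta)^\top\Psi^{-1}(y-X\beta)/2\}\,\Pi(d\beta)}{\int\exp\{-(y-X\beta)^\top\Psi^{-1}(y-X\beta)/2\}\,\Pi(d\beta)},\qquad \Psi\in\{\Omega,I\}.$$

Throughout, a *prior* is a Borel measure, possibly of infinite mass, which is not concentrated on an affine hyperplane and whose marginal densities under the models being compared are finite everywhere. The choice $\Pi(d\beta)=\exp(-\beta^\top K\beta/2)\,d\beta$ gives $\hat\beta(\Psi,K)$.

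Under (1.1) we have $\Omega X=X\Gamma X^\top X$. Hence $\mathcal R(X)$ is the orthogonal sum of the eigenspaces $E_1,\dots,E_\nu$ of the restriction of $\Omega$ to it, and their eigenvalues $\omega_1,\dots,\omega_\nu$ are the distinct eigenvalues of $\Gamma X^\top X$. Call $\Pi$ *ordinary* if (1.1) holds and the induced measure of $X\beta$ is a product

$$\mu_1\otimes\dots\otimes\mu_\nu\quad\text{on}\quad E_1\oplus\dots\oplus E_\nu \tag{1.3}$$

in which $\mu_j$ is flat, that is, a multiple of Lebesgue measure, whenever $\omega_j\ne1$. Condition (1.2) says precisely that the ridge prior is ordinary. Every ordinary prior satisfies

$$\hat\beta(\Omega,\Pi)=\hat\beta(I,\Pi)\quad\text{for all }y\in\mathbb R^n. \tag{1.4}$$

Our question is whether any other prior does. Such a prior will be called *exceptional*.

In Section 2 we show that (1.4) always forces (1.1) and the product form (1.3), and that no proper prior is exceptional. In Section 3 we show that no exceptional prior gives equal residual sums of squares. This extends results of Kariya (1980) and Tsukuda and Kurata (2020) to arbitrary priors.

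Sections 4 and 5 contain the main result. If (1.1) holds and the eigenvalues other than one are simple, then an exceptional prior exists if and only if some $\omega_j$ belongs to

$$\mathcal N=\{2,3,4,\dots\}\cup\{\tfrac12,\tfrac13,\tfrac14,\dots\}.$$

Behind this is a statement about a single normal mean: a non-flat prior can give the same posterior mean at two different variances exactly when the larger variance is an integer multiple of the smaller. Repeated eigenvalues are also covered when they are irrational or lie in $\mathcal N$. The remaining repeated eigenvalues are left open (Remark 7).

Two noise levels have been compared before with other aims. Akyol, Viswanatha and Rose (2012) asked when the posterior mean is linear at both. Liu (2026) showed that, for a compactly supported prior other than a point mass, no single penalty represents the posterior mean at both. Neither work asks when the two posterior means coincide. Our problem leads to an integral equation known from $p$-adic string theory (Vladimirov and Volovich, 2004), and we obtain a description of its positive solutions on the line as a by-product (Remark 4).

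## 2 Equality between two Bayes estimators

This section reduces (1.4) to a problem with scalar dispersion matrices and settles the case of proper priors.

Let $\gamma_r$ be the density of $N_d(0,rI)$, and let $P_r$ denote convolution with $\gamma_r$. For a prior $\mu$ on $\mathbb R^d$, put $m_r=P_r\mu$. Since $e^{|x|^2/2r}m_r(x)$ is a Laplace transform, $m_r$ determines $\mu$. The posterior mean of $\theta$ given $x\sim N_d(\theta,rI)$ is

$$\delta_r(x)=\frac{P_r(\theta\mu)(x)}{m_r(x)}=x+r\nabla\log m_r(x) \tag{2.1}$$

(see Brown, 1971). Its Jacobian is $r^{-1}$ times the posterior covariance matrix, so

$$I+r\nabla^2\log m_r(x)\ \text{ is positive definite.} \tag{2.2}$$

We say that $\mu$ is *$(s,t)$-invariant* if $\delta_s=\delta_t$. Flat priors are invariant for all $s$ and $t$.

**Theorem 1.** *The equality (1.4) holds if and only if $\Omega$ has the form (1.1) and the induced measure of $X\beta$ is a product (1.3) in which each $\mu_j$ is $(1,\omega_j)$-invariant.*

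*Proof.* Assume (1.4). The Jacobian of $\hat\beta(\Psi,\Pi)$ is $\operatorname{cov}_\Psi(\beta\mid y)X^\top\Psi^{-1}$, and the covariance matrix is nonsingular. For $\Psi=I$ the Jacobian annihilates $Z$. Hence $X^\top\Omega^{-1}Z=0$, which is (1.1).

Let $\mu$ be the induced measure of $\theta=X\beta$, and let $\Lambda$ be the restriction of $\Omega$ to $\mathcal R(X)$. For $y\in\mathcal R(X)$, let $C_\Psi(y)$ be the posterior covariance of $\theta$, viewed as an operator on $\mathcal R(X)$. Equality of the Jacobians gives $C_I\Lambda=C_\Omega$. All three operators are symmetric, so $C_I$ commutes with $\Lambda$ and is block diagonal with respect to $E_1,\dots,E_\nu$.

Now $C_I$ is the Hessian of the cumulant generating function of the probability measure proportional to $e^{-|\theta|^2/2}\mu(d\theta)$. This function is therefore a sum of functions on the $E_j$. Thus that probability measure is a product, and so is $\mu$.

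Finally, assume (1.1) and (1.3), and let $y_j$ be the projection of $y$ on $E_j$. Both posteriors factorize. The $E_j$-components of $X\hat\beta(\Omega,\Pi)$ and $X\hat\beta(I,\Pi)$ are $\delta_{\omega_j}(y_j)$ and $\delta_1(y_j)$, computed from $\mu_j$. Hence (1.4) is then equivalent to the invariance of all the factors. ∎

**Proposition 2.** *If $s\ne t$, no proper prior is $(s,t)$-invariant.*

*Proof.* Suppose that $\mu$ is proper and invariant, with $s<t$, and let $e$ be a unit vector. For every $x$,

$$\iint e^\top(\theta-\theta')\,\gamma_s(x-\theta)\gamma_t(x-\theta')\,\mu(d\theta)\mu(d\theta')=0.$$

Put $\lambda=t/(s+t)>1/2$. The product of the two densities equals

$$\gamma_{s+t}(\theta-\theta')\,\gamma_{s\lambda}\bigl(x-\lambda\theta-(1-\lambda)\theta'\bigr).$$

Multiply the identity by $\tanh(e^\top x)$ and integrate over $x$. Fubini's theorem applies because $|\theta-\theta'|\gamma_{s+t}(\theta-\theta')$ is bounded. Write $T=P_{s\lambda}\tanh$, $a=e^\top\theta$ and $a'=e^\top\theta'$. After symmetrizing in $\theta$ and $\theta'$, we obtain

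$$\iint(a-a')\{T(\lambda a+(1-\lambda)a')-T(\lambda a'+(1-\lambda)a)\}\,\gamma_{s+t}(\theta-\theta')\,\mu(d\theta)\mu(d\theta')=0.$$

Since $T$ is strictly increasing, the integrand is positive whenever $a\ne a'$. Hence $\mu$ is concentrated on a hyperplane, a contradiction. ∎

By Theorem 1 and Proposition 2, a proper prior satisfies (1.4) exactly when (1.1) holds and $1$ is the only eigenvalue of $\Gamma X^\top X$. This gives the following corollary.

**Corollary 3.** *For a proper prior, (1.4) holds if and only if $\Omega=X(X^\top X)^{-1}X^\top+Z\Delta Z^\top$ for some positive definite $\Delta$.*

**Remark 1.** For proper normal priors, Corollary 3 is the case of nonsingular $K$ in Tsukuda and Kurata (2020, Corollary 2). No moment condition is needed here, so that Laplace, Cauchy and spike-and-slab priors are all covered.

For improper priors we use an integral equation. From now on,

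$$0<s<t,\qquad p=t/s,\qquad \tau=t-s.$$

**Proposition 4.** *A prior $\mu$ is $(s,t)$-invariant if and only if some positive multiple of it satisfies $m_s=m_t^p$. With this normalization, $\phi=m_t$ satisfies*

$$\phi=P_\tau(\phi^p),\qquad 0<\phi\le e^{d/2}. \tag{2.3}$$

*Proof.* By (2.1), invariance means that $m_s=c\,m_t^p$ for a constant $c$. Multiplying $\mu$ by $a$ multiplies $c$ by $a^{1-p}$, so we can arrange that $c=1$. The equation in (2.3) is then the identity $m_t=P_\tau m_s$. By (2.2),

$$\log\phi(x+h)\ge\log\phi(x)+h^\top\nabla\log\phi(x)-|h|^2/2t.$$

Jensen's inequality now gives $\log\phi\ge pP_\tau\log\phi\ge p\log\phi-p\tau d/2t$. The bound follows because $p\tau/t=p-1$. ∎

Invariant priors will always be normalized in this way. Such a prior is flat if and only if $\phi$ is constant.

## 3 Equality between residual sums of squares

We next require, in addition to (1.4), that

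$$\mathrm{GR}(\Psi,\Pi)=(y-X\hat\beta(\Psi,\Pi))^\top\Psi^{-1}(y-X\hat\beta(\Psi,\Pi))$$

take the same value for $\Psi=\Omega$ and $\Psi=I$.

**Theorem 5.** *The equalities (1.4) and $\mathrm{GR}(\Omega,\Pi)=\mathrm{GR}(I,\Pi)$ both hold for all $y$ if and only if $\Pi$ is ordinary and $\Delta=(Z^\top Z)^{-1}$ in (1.1).*

*Proof.* Either condition implies (1.4), so we may use Theorem 1. Let $y_0$ be the projection of $y$ on $\mathcal R(Z)$, and let $\delta^{(j)}$ be the common posterior mean on $E_j$. Then

$$\mathrm{GR}(\Omega,\Pi)-\mathrm{GR}(I,\Pi)=y_0^\top(\Omega^{-1}-I)y_0+\sum_{j=1}^\nu(\omega_j^{-1}-1)\,|y_j-\delta^{(j)}(y_j)|^2.$$

If $\Pi$ is ordinary and $\Delta=(Z^\top Z)^{-1}$, every term vanishes.

Conversely, suppose that the sum vanishes identically. The terms depend on separate variables, so each is constant. For the first term this means that $\Omega$ is the identity on $\mathcal R(Z)$, that is, $\Delta=(Z^\top Z)^{-1}$. For $\omega_j\ne1$ it means that $|\nabla\log\phi|$ is constant, where $\phi$ is associated with $\mu_j$ by Proposition 4.

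Since $\phi$ is bounded, $\log\phi(x)-\eta(1+|x|^2)^{1/2}$ attains a maximum for each $\eta>0$, and $|\nabla\log\phi|\le\eta$ there. The constant is therefore zero, and $\mu_j$ is flat. ∎

**Remark 2.** For the flat prior, Theorem 5 gives the condition of Kariya (1980). For any proper prior it gives $\Omega=I$, which Tsukuda and Kurata (2020) proved for proper normal priors.

## 4 Priors invariant under a change of variance

This section determines the ratios $p$ for which a non-flat invariant prior exists. The answer depends on the complex zeros of $\phi$.

The functions $m_s$ and $m_t$ extend to entire functions, and (2.3) gives

$$|\phi(x+i\eta)|\le\exp(d/2+|\eta|^2/2t),\qquad x,\eta\in\mathbb R^d. \tag{4.1}$$

Restrict both functions to a line $\{x+\zeta e:\zeta\in\mathbb C\}$ with $x$ and $e$ real. The identity $m_s'\phi=p\,m_s\phi'$ extends from real to complex $\zeta$. Consequently, on this line,

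$$|m_s|=|\phi|^p,\ \text{ and a zero of $\phi$ of order $q$ is a zero of $m_s$ of order $pq$.} \tag{4.2}$$

This disposes of irrational ratios, by an argument familiar from the theory of entire characteristic functions (Linnik and Ostrovskii, 1977).

**Proposition 6.** *If $p$ is irrational, every $(s,t)$-invariant prior on $\mathbb R^d$ is flat.*

*Proof.* By (4.2), $\phi$ has no zeros on any of the above lines. By (4.1) and Hadamard's factorization theorem, $\log\phi$ has degree at most two on each of them. It is therefore a quadratic polynomial on $\mathbb R^d$, say with Hessian $-Q$.

The eigenvalues of $Q$ lie in $[0,1/t)$, by the boundedness of $\phi$ and (2.2). Gaussian integration in (2.3) gives $Q=pQ(I+p\tau Q)^{-1}$, so each eigenvalue is $0$ or $1/t$. Thus $Q=0$. Being affine and bounded above, $\log\phi$ is constant. ∎

For integer ratios the situation is different.

**Proposition 7.** *Let $p\ge2$ be an integer.*

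*(i) Every positive finite solution of $\phi=P_\tau(\phi^p)$ on $\mathbb R^d$ equals $P_t\mu$ for a measure $\mu$ with $P_s\mu=\phi^p$.*

*(ii) For each $L>\pi\sqrt{2\tau/\log p}$, there is a non-flat $(s,t)$-invariant prior on $\mathbb R$ with period $L$.*

*Proof.* (i) Let $\mathcal G_r$ be the class of functions $f$ such that $e^{|x|^2/2r}f(x)$ is the everywhere finite Laplace transform of a positive measure. Equivalently, $f$ is finite and is the image of a positive measure under $P_r$.

Products of Laplace transforms are Laplace transforms, so $f\in\mathcal G_r$ implies $f^p\in\mathcal G_{r/p}$. The equation therefore gives $\phi\in\mathcal G_{r_j}$ for all $j$, where $r_1=\tau$ and $r_{j+1}=\tau+r_j/p$. Since $r_j\to\tau p/(p-1)=t$, the continuity theorem for moment generating functions shows that $\phi\in\mathcal G_t$. Write $\phi=P_t\mu$. Then $P_\tau(P_s\mu)=P_\tau(\phi^p)$, and so $P_s\mu=\phi^p$.

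(ii) Work on $\mathbb R/L\mathbb Z$ with the uniform probability measure, and put $q=(p+1)/p$. The operator $P_\tau:L^q\to L^{p+1}$ is compact and has a positive kernel. Hence $J(f)=\int fP_\tau f$ attains its maximum over the unit ball of $L^q$ at some $f\ge0$.

For every $g$ in this ball, $\int gP_\tau f\le\{J(f)J(g)\}^{1/2}\le J(f)$. Thus equality holds in Hölder's inequality for $\int fP_\tau f$, and $f$ is proportional to $(P_\tau f)^p$. A multiple $\phi$ of $P_\tau f$ then solves the equation.

For $f_a=1+a\cos(2\pi x/L)$, we have

$$\frac{J(f_a)}{\|f_a\|_q^2}=1+\frac{a^2}{2}\left(e^{-2\pi^2\tau/L^2}-\frac1p\right)+o(a^2),$$

which exceeds one for small $a\ne0$. So $f$ and $\phi$ are not constant. The measure supplied by (i) is periodic and non-flat, and it is invariant by Proposition 4. ∎

**Remark 3.** The extremal problem in (ii) is that of hypercontractivity on the circle (Weissler, 1980). Periodic solutions of the integral equation were studied in physics by Biswas, Cembranos and Kapusta (2010). The construction of $\phi$ works for every real $p>1$. Integrality enters in (i), where $\phi$ is shown to come from a prior.

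For a ratio such as $p=3/2$, (4.2) only says that all zeros of $\phi$ are multiple. To exclude this possibility when $d=1$, we first show that $\phi$ is symmetric and periodic. The next proposition plays the role that uniqueness for the initial value problem plays for a differential equation.

**Proposition 8.** *Let $V$ be a positive, bounded, continuous and even function on $\mathbb R$. Let $w\not\equiv0$ be a bounded real solution of $w=P_\tau(Vw)$. If $w$ is odd, then $w'(0)\ne0$. If $w$ is even, then $w(0)\ne0$.*

The proof uses strictly totally positive (STP) matrices, whose minors are all positive (Karlin, 1968). Say that $a_0,\dots,a_m$ *alternate weakly* if the numbers $(-1)^ia_i$ are all nonnegative or all nonpositive. We need the following standard fact.

> (F) If $B$ is STP with $m$ columns and $z\ne0$, then no $m+1$ entries of $Bz$, taken in order, alternate weakly.

It follows by expanding the vanishing determinant of the corresponding rows of $(Bz,B)$ along the first column. Step 1 below adapts the surjectivity theorem of de Boor, Friedland and Pinkus (1982). Step 3 is related to the study of finite sections by de Boor, Jia and Pinkus (1982).

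*Proof.* For $x,x'>0$, let

$$H(x,x')=\gamma_\tau(x-x')\mp\gamma_\tau(x+x'),$$

with the upper sign in the odd case. Put $\ell(x')=\partial_xH(0,x')$ in the odd case and $\ell(x')=H(0,x')$ in the even case. Integrals are over $(0,\infty)$ unless indicated. We have $w(x)=\int H(x,\cdot)Vw$, and we suppose, for a contradiction, that $\int\ell Vw=0$.

Up to positive factors depending on one variable, $H$ is the series $\sum_j(xx'/\tau)^{2j}/(2j+1)!$ or $\sum_j(xx'/\tau)^{2j}/(2j)!$, and $\ell$ is the value of this series at $x=0$. By the Cauchy–Binet formula and the positivity of generalized Vandermonde determinants, both series are STP kernels on $[0,\infty)\times(0,\infty)$. This property is preserved by integration against nonzero nonnegative functions supported on consecutive disjoint intervals.

The function $w$ is real analytic. Let $x_1<x_2<\cdots$ be its sign changes in $(0,\infty)$, and let $I_1,I_2,\dots$ be the intervals into which they cut the half-line. We may assume $w\ge0$ on $I_1$. With $f_j=V|w|1_{I_j}$, we have $Vw=\sum_j(-1)^{j-1}f_j$.

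If there were only $N$ intervals, the $N\times N$ matrix with rows $(\int\ell f_j)_j$ and $(\int H(x_i,\cdot)f_j)_j$, $1\le i<N$, would be STP and singular. So there are infinitely many intervals, all bounded.

Write $\langle f,g\rangle=\iint f(x)H(x,x')g(x')\,dx\,dx'$. For $i,j\ge1$, define

$$M_{0j}=\int\ell f_j,\qquad M_{ij}=\langle f_i,f_j\rangle,\qquad v_0=0,\qquad v_i=\int_{I_i}Vw^2>0.$$

The matrix $M$ is STP with summable rows, $M_{ij}=M_{ji}$ for $i,j\ge1$, and

$$\sum_{j\ge1}(-1)^jM_{ij}=(-1)^iv_i\qquad(i\ge0). \tag{4.3}$$

*Step 1. If $|b_i|\le v_i$ for all $i\ge0$, then $Mu=b$ has a solution with $\|u\|_\infty\le1$.*

Fix $N\ge1$. The rows $0,\dots,N$ of $M$ are linearly independent. On their span, with the norm $\sum_j|\cdot|$, consider the functional $c^\top M\mapsto\sum_ic_i(-1)^iv_i$. By (4.3) its norm lies in $(0,1]$, and the norm is attained at some $c^\top M\ne0$. A Hahn–Banach extension is a sequence $u^*$ such that

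$$\|u^*\|_\infty\le1,\qquad (Mu^*)_i=(-1)^iv_i\quad(0\le i\le N),\qquad u_j^*(c^\top M)_j\ge0\quad(j\ge1).$$

By (F), applied to the transpose of these rows, $u^*$ has at most $N$ sign changes.

Split the column indices into consecutive blocks $J_1,\dots,J_m$, with $m\le N+1$, on which $u^*$ is not identically zero and is alternately nonnegative and nonpositive. The matrix

$$B_{il}=\sum_{j\in J_l}M_{ij}|u_j^*|\qquad(0\le i\le N,\ 1\le l\le m)$$

is STP, and it maps an alternating vector with entries $\pm1$ to $((-1)^iv_i)_i$. By (F), $m=N+1$. The signs of $B^{-1}$ form a checkerboard, so $\sum_i|(B^{-1})_{li}|v_i=1$ for every $l$.

Hence $\alpha=B^{-1}(b_0,\dots,b_N)^\top$ has entries in $[-1,1]$. Setting $u_j=\alpha_l|u_j^*|$ for $j\in J_l$ solves the equations $0,\dots,N$. As $N\to\infty$, a coordinatewise limit point solves all the equations, because the rows are summable.

In particular, taking $b_i=v_i\operatorname{sgn}c_i$, we obtain

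$$\sum_{i\ge1}|c_i|v_i\le\sum_{j\ge1}\Bigl|\sum_{i\ge1}c_iM_{ij}\Bigr|\quad\text{for every finitely supported }c. \tag{4.4}$$

*Step 2. A square integrable solution.*

By Step 1, choose $u$ with $\|u\|_\infty\le1$ such that $(Mu)_1=v_1$ and $(Mu)_i=0$ for all other $i\ge0$. Apply (4.4) to $c=(u_1,\dots,u_N,0,\dots)$. For $j\le N$, symmetry gives $\sum_{i\le N}u_iM_{ij}=(Mu)_j-\sum_{i>N}u_iM_{ij}$. Therefore

$$\sum_{i\le N}|u_i|v_i\le v_1+2\sum_{1\le i\le N<j}M_{ij}\le v_1+4\|Vw\|_\infty^2\int_{-\infty}^{x_N}\int_{x_N}^\infty\gamma_\tau(x-x')\,dx'\,dx.$$

The last expression is finite and independent of $N$. Since $\int f_j^2\le\|V\|_\infty v_j$, the series $U=\sum_ju_jf_j$ converges in $L^2(0,\infty)$. Moreover, $\int\ell U=(Mu)_0=0$.

*Step 3. The contradiction.*

Let $\tilde f$ be the odd or even extension of $f$, according to the case. Then $\langle f,f\rangle=\frac12\|P_{\tau/2}\tilde f\|_2^2\le\|f\|_2^2$. Also, $\int\ell f$ is $(P_\tau\tilde f)'(0)$ or $P_\tau\tilde f(0)$, so its absolute value is at most a constant times $\langle f,f\rangle^{1/2}$.

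Let $U_N=\sum_{j\le N}u_j^Nf_j$ be the projection of $U$ on the span of $f_1,\dots,f_N$ for the inner product $\langle\cdot,\cdot\rangle$. By Step 2, $U_N\to U$ in the associated norm. Hence

$$(Mu^N)_0=\int\ell U_N\longrightarrow0. \tag{4.5}$$

The entries $1,\dots,N$ of $Mu^N$ are $v_1,0,\dots,0$, so (F) gives $(-1)^N(Mu^N)_{N+1}<0$. The vector $z=u^{N+1}-u^N\in\mathbb R^{N+1}$ therefore satisfies

$$(Mz)_1=\dots=(Mz)_N=0,\qquad(-1)^{N+1}(Mz)_{N+1}<0.$$

By (F) again, $(Mz)_0>0$. Thus $(Mu^N)_0$ increases from $(Mu^1)_0=v_1M_{01}/M_{11}>0$, contrary to (4.5). ∎

**Proposition 9.** *For any $p>1$, a non-flat $(s,t)$-invariant prior on $\mathbb R$ is periodic and is symmetric about every critical point of $\phi$. It is determined up to translation by the number $\max\phi$.*

*Proof.* If $\phi_1$ and $\phi_2$ satisfy (2.3), then $w=\phi_1-\phi_2$ satisfies

$$w=P_\tau(Vw),\qquad V=p\int_0^1\{\lambda\phi_1+(1-\lambda)\phi_2\}^{p-1}\,d\lambda. \tag{4.6}$$

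Suppose that $\phi'(x_0)=0$, and take $\phi_1(x)=\phi(x_0+x)$ and $\phi_2(x)=\phi(x_0-x)$. Then $V$ is even, $w$ is odd and $w'(0)=0$. By Proposition 8, $w\equiv0$. So $\phi$, and hence $\mu$, is symmetric about $x_0$. Two centers of symmetry give a period, and we now show that $\phi$ has at least two critical points.

By (2.3), $\phi'$ is bounded and $\phi'=pP_\tau(W\phi')$, where $W=\phi^{p-1}$. If $\phi'$ has no zero, then $\int_{\mathbb R}\phi^p\phi'$ is finite and nonzero. But the symmetry of $P_\tau$ gives

$$\int_{\mathbb R}\phi^p\phi'=p\int_{\mathbb R}P_\tau(\phi^p)W\phi'=p\int_{\mathbb R}\phi^p\phi',$$

which is impossible.

Suppose that $\phi'$ has exactly one zero, say at $0$. Then $\phi$ is even. With the odd kernel $H$ from the preceding proof, let $Ag(x)=\int_0^\infty H(x,\cdot)Wg$. Since $A|\phi'|=|\phi'|/p$, Schur's test shows that $A$ has norm at most $1/p$ on $L^2((0,\infty),W\,dx)$.

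The common posterior mean $\delta$ is odd and strictly increasing. So $f=\phi\delta=x\phi+t\phi'$ is positive on $(0,\infty)$, and it grows at most linearly. By (2.1), $Wf=P_s(\theta\mu)$ and $f=P_t(\theta\mu)$, whence $Af=f$. For $g=e^{-\eta x}f$ with $\eta>0$, this identity and the symmetry of $H$ give

$$\begin{aligned}\int_0^\infty Wg^2&=\int_0^\infty\!\!\int_0^\infty H(x,x')\cosh\{\eta(x-x')\}\,(Wg)(x)\,(Wg)(x')\,dx\,dx'\\&\le\left\{\frac1p+\|W\|_\infty(e^{\tau\eta^2/2}-1)\right\}\int_0^\infty Wg^2.\end{aligned}$$

Here we wrote $\cosh=1+(\cosh-1)$, and bounded the second part using $H\le\gamma_\tau(x-x')$ and Young's inequality. For small $\eta$ this is a contradiction. Periodicity follows.

Finally, if two such functions $\phi_1$ and $\phi_2$ have the same maximum, translate both so that it is attained at $0$. In (4.6), $V$ and $w$ are then even and $w(0)=0$. Proposition 8 gives $\phi_1=\phi_2$. ∎

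**Remark 4.** With $\tau=\log p$ and $p$ an integer, $\phi=P_\tau(\phi^p)$ is the static $p$-adic string equation (Vladimirov and Volovich, 2004, equation (5.2)). Its Gaussian solitons correspond to point masses $\mu$. By Propositions 7 and 9, every other positive nonconstant solution on the line is periodic, symmetric, and determined up to translation by its maximum.

We can now treat every ratio.

**Theorem 10.** *A non-flat $(s,t)$-invariant prior on $\mathbb R$ exists if and only if $t/s$ is an integer.*

*Proof.* Sufficiency is Proposition 7. Conversely, let $\mu$ be invariant and non-flat. By Proposition 9 it has a period $L$. After a translation, $\phi(0)=\min\phi$ and $\mu$ is symmetric about $0$. Equation (2.3) gives $\phi(0)>\phi(0)^p$, so $\phi(0)<1$.

For $r\in\{s,t\}$, let $\chi_r(x,\xi)=P_r(e^{i\xi\theta}\mu)(x)/m_r(x)$ be the characteristic function of the posterior. Direct calculation gives

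$$m_r(x+ir\xi)=e^{r\xi^2/2-ix\xi}\,m_r(x)\,\chi_r(x,\xi). \tag{4.7}$$

Together with (4.2), this yields

$$|\chi_s(x,p\xi)|=|\chi_t(x,\xi)|^p. \tag{4.8}$$

We study the real zeros of $g(\xi)=\chi_t(0,\xi)$, which is real by symmetry.

*Step 1. The function $g$ decays exponentially.*

The function $\rho(\xi)=\max_x|\chi_t(x,\xi)|$ is even and continuous, since $|\chi_t|$ is periodic in $x$. The identity $m_t\chi_t(\cdot,\xi)=P_\tau\{m_s\chi_s(\cdot,\xi)\}$ shows that $\chi_t(x,\xi)$ is an average of values of $\chi_s(\cdot,\xi)$. Hence (4.8) gives $\rho(p\xi)\le\rho(\xi)^p$.

For $0<\xi<2\pi/L$, the function $e^{i\xi\theta}$ is not constant on the support of $\mu$, so $\rho(\xi)<1$. Iterating from an interval $[\xi_0,p\xi_0]\subset(0,2\pi/L)$, we find $C,a>0$ such that

$$|g(\xi)|\le\rho(\xi)\le Ce^{-a|\xi|}. \tag{4.9}$$

*Step 2. The function $g$ has $O(R)$ zeros in $[-R,R]$ as $R\to\infty$.*

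By (4.7), each such zero $\xi$ gives zeros $jL+it\xi$ of $\phi$ for all integers $|j|\le R$. They lie in the disc of radius $(L+t)R$ about the origin. By (4.1) and Jensen's formula, this disc contains $O(R^2)$ zeros of $\phi$.

*Step 3. The function $g$ has a real zero.*

Otherwise $G(\eta)=\phi(i\eta)$ is positive on $\mathbb R$. Gaussian integration gives

$$\int\gamma_\tau(\eta-v)\gamma_t(iv-\theta)\,dv=\gamma_s(i\eta-\theta).$$

Since $|\gamma_t(iv-\theta)|=e^{v^2/2t}\gamma_t(\theta)$ and $\tau<t$, we may integrate this against $\mu$ to get $P_\tau G(\eta)=m_s(i\eta)$. This is positive, so $P_\tau G=G^p$ by (4.2).

Restricting the integral $P_\tau G$ to $|v|\le1$ gives a Gaussian lower bound for $G$. With (4.1), it follows that $|\log G(\eta)|\le C'(1+\eta^2)$. Jensen's inequality gives $p\log G\ge P_\tau\log G$. By iteration,

$$\log G(0)\ge p^{-j}P_{j\tau}(\log G)(0)\ge-C'p^{-j}(1+j\tau)\longrightarrow0.$$

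This contradicts $G(0)=\phi(0)<1$.

*Step 4. If $p$ is not an integer, $g$ has too many zeros.*

We use Sturm's principle that the heat equation creates no sign changes, in the form based on nodal domains (see Matano, 1982). Let $u(r,\xi)=P_rg(\xi)$ and $\epsilon=1/s-1/t$. Since $P_r$ multiplies $e^{i\xi\theta}$ by $e^{-r\theta^2/2}$, we have $u(\epsilon,\cdot)=c\chi_s(0,\cdot)$ for some $c>0$. Thus

$$|u(\epsilon,p\xi)|=c|g(\xi)|^p. \tag{4.10}$$

A zero of $g$ of order $q$ gives a zero of $u(\epsilon,\cdot)$ of order $pq$. If $p$ is not an integer, then $q\ge2$, so this order is at least $2p$.

Say that an interval has *type $(N,\eta)$* if it contains at least $N$ distinct zeros of $g$ and $|g|\ge\eta$ at both ends, where $N\ge1$ and $\eta>0$. We claim that an interval $[\alpha,\alpha']$ of type $(N,\eta)$ produces one of type $(2pN,c\eta^p/4)$.

If $u(\epsilon,\cdot)$ has a zero of order $m$ at $\zeta$, then Taylor's formula and the heat equation show that

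$$h^{-m/2}u(\epsilon-h,\zeta+\sqrt h\,z)$$

converges, as $h\downarrow0$, to a nonzero multiple of the Hermite polynomial $\mathrm{He}_m(z)$. This polynomial has $m$ simple real zeros. So for $r_1<\epsilon$ close to $\epsilon$, there are points

$$p\alpha=\zeta_0<\zeta_1<\dots<\zeta_{N'}=p\alpha',\qquad N'\ge2pN,$$

at which $u(r_1,\cdot)$ strictly alternates in sign. By (4.10), we may also assume that $|u(r_1,\cdot)|\ge c\eta^p/2$ at $\zeta_0$ and $\zeta_{N'}$.

In the strip $[0,r_1]\times\mathbb R$, consider the component of $\{|u|>|u(r_1,\zeta_i)|/2\}$ containing $(r_1,\zeta_i)$. It is bounded by (4.9). It must meet the line $r=0$. Otherwise $e^{-r}\{|u|-|u(r_1,\zeta_i)|/2\}$ would attain a positive maximum on it at a point with $r>0$, contrary to the heat equation.

Join $(r_1,\zeta_i)$ to a point $(0,\zeta_i')$ by a path in this component. Consecutive paths are disjoint, since $u$ has opposite signs on them. Therefore $\zeta_0'<\dots<\zeta_{N'}'$. The function $g$ alternates in sign at these points, and $|g|\ge c\eta^p/4$ at the first and the last. This proves the claim.

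By Step 3, there is an interval of type $(1,\eta_0)$ for some $\eta_0>0$. The claim gives intervals of type $((2p)^j,\eta_j)$, where $\eta_{j+1}=c\eta_j^p/4$, so that $|\log\eta_j|=O(p^j)$. By (4.9), their ends lie within $O(p^j)$ of the origin. Step 2 now gives $(2p)^j=O(p^j)$, which is false. Hence $p$ is an integer. ∎

**Remark 5.** The priors in Theorem 10 are regular. The Fourier coefficients of $\mu$ are $L^{-1}\int_0^L\phi(x)\chi_t(x,\xi)\,dx$ for $\xi\in(2\pi/L)\mathbb Z$. By (4.9), $\mu$ has a real analytic density. Moreover, $m_s$, $m_t$ and $\delta(x)-x$ are bounded. Brown (1971) proved that a generalized Bayes estimator of a scalar normal mean with bounded risk is admissible under squared error if the reciprocal of its marginal density has infinite integral on both half-lines. So the common nonlinear estimator $\delta$ is admissible at both variances.

## 5 Classification of dispersion matrices

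We return to the linear model and classify dispersion matrices by whether they admit an exceptional prior. By Theorem 1, only matrices of the form (1.1) need be considered.

**Theorem 11.** *Let $\Omega$ have the form (1.1), and let $\omega_1,\dots,\omega_\nu$ be the distinct eigenvalues of $\Gamma X^\top X$.*

*(i) If some $\omega_j$ belongs to $\mathcal N$, an exceptional prior exists.*

*(ii) If (1.4) holds, then $\mu_j$ is flat for each $\omega_j\notin\mathcal N\cup\{1\}$ that is simple or irrational.*

*(iii) Suppose that every $\omega_j\ne1$ is simple. Then (1.4) holds if and only if the prior has the product form (1.3) and, for each $\omega_j\ne1$, one of the following holds:*

- *$\mu_j$ is flat;*
- *$\omega_j\in\mathcal N$, and $P_t\mu_j$ is a multiple of a nonconstant periodic solution of (2.3), where $s=\min(1,\omega_j)$ and $t=\max(1,\omega_j)$.*

*Every such periodic solution occurs. In particular, under the assumption in (iii), an exceptional prior exists if and only if some $\omega_j$ belongs to $\mathcal N$.*

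*Proof.* (i) On $E_j$, take the product of a prior from Proposition 7(ii) along one unit vector with Lebesgue measure on its orthogonal complement. Take all other factors flat. By Theorem 1, the resulting prior satisfies (1.4), and it is not ordinary.

(ii) By Theorem 1, $\mu_j$ is $(1,\omega_j)$-invariant. Apply Theorem 10 if $\omega_j$ is simple, and Proposition 6 if it is irrational.

(iii) Necessity follows from Theorem 1, part (ii), and Propositions 4 and 9. For sufficiency, Proposition 7(i) shows that each of the stated solutions is $P_t\mu$ for an invariant prior $\mu$. Since $P_t\mu$ determines $\mu$, every factor $\mu_j$ is invariant, and Theorem 1 applies. ∎

**Remark 6.** Let $X=1_n$, the vector of ones, and let $\Omega=(1-\rho)I+\rho1_n1_n^\top$ with $-1/(n-1)<\rho<1$ and $\rho\ne0$. The only relevant eigenvalue is the design effect $1+(n-1)\rho$. The sample mean is the only Bayes estimator unaffected by the correlation, unless the design effect lies in $\mathcal N$. For $n=11$, there are infinitely many others when $\rho=0.1$ or $\rho=0.2$, and none when $\rho=0.15$.

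**Remark 7.** Theorem 11 does not decide whether $\mu_j$ must be flat when $\omega_j$ is a repeated rational eigenvalue outside $\mathcal N\cup\{1\}$. We expect that it must, but Proposition 8 and Step 4 of Theorem 10 count sign changes and do not extend directly to $d\ge2$. Theorem 1, Corollary 3 and Theorem 5 hold for all multiplicities.
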